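# The Training Horizon of the Gaussian Limit for Polynomial GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinas and Amini showed that cross-entropy training on polynomial GNN embeddings is asymptotically equivalent to training on a Gaussian mixture, for weights in a fixed ball. We determine how long this equivalence lasts without the constraint. We study gradient flow from zero, at fixed depth $k\ge2$, with $m\to\infty$ labelled nodes. The graph is a contextual block model with positive connectivities, fixed class proportions, degree parameter $1\ll\nu\ll n/\log^2n$, and class means whose max-margin problem is nondegenerate.

The two training paths stay within $o(1)$ of each other while $\log t=o(\nu^{2/3})$ and $\log t\le(1-\epsilon)\sqrt{2\nu\log m}/\sigma_*$, for an explicit $\sigma_*$. We compute the discrepancy at whichever boundary comes first. Under a skewness condition, which holds in the symmetric two-class model, neither the exponent $2/3$ nor the constant $\sigma_*$ can be improved. We also construct models in which training on the graph classifies every node correctly, while the optimal linear and quadratic classifiers of the mixture each misclassify $n^{1-\epsilon}$ nodes.

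## 1 Introduction

A polynomial GNN (Poly-GNN) classifies nodes by applying a linear layer to $A^kX$, where $A$ is the adjacency matrix and $X$ holds the node features. Vinas and Amini [15] proved a central limit theorem for these embeddings on community-based graphs. After normalization, the embeddings of class $\ell$ are approximately $N(\mu_\ell,\Sigma_\ell/\nu)$. Their Proposition 1 transfers this to training: on any fixed ball of weights, the cross-entropy (CE) loss and its gradient are asymptotically those of the Gaussian mixture.

The fixed ball is a real restriction. Inside it, both losses converge to the loss of point masses at the class means, so neither the covariances nor the Gaussian shape play any role. Unconstrained training leaves every fixed ball. The loss is then carried by a vanishing fraction of the nodes, about which a Wasserstein CLT gives no information. We ask how far into training the mixture remains correct.

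### 1.1 Overview of Our Contributions

Under the assumptions of Section 2.3, the weight norm grows like $\log t$ over the range we study. Two mechanisms end the equivalence.

- **Skewness of the neighbor counts.** With enough labels, the paths separate by $\Delta_*\log^3t/\nu^2$ for an explicit matrix $\Delta_*$ (Theorem 1).
- **Finiteness of the training set.** With fewer labels, the sample stops representing the relevant Gaussian tail at $\log t=\sqrt{2\nu\log m}/\sigma_*$. The paths then separate by order $\log m$ (Theorem 2).

When $\Delta_*\ne0$, these give matching upper and lower bounds on the horizon (Corollary 1). If all nodes are labelled, the first mechanism acts for $\nu\ll\log^3n$ and the second for $\nu\gg\log^3n$. Theorem 3 shows that training on the mixture to convergence can have a large statistical cost.

**Previous Literature.** The related work concerns *distributional limits*, *training on separable data*, and *exponential sums*.

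For distributional limits, [15] is the closest work. It builds on the walk moment bounds of [14], which reach moments of order at most $\log\nu$. We need events of probability $\exp(-\nu^{2/3})$, and so we use a different argument. Maugis [10] proves related CLTs for rooted subgraph counts. The recent papers [2, 5] study the effect of depth and propagation in block models. Gaussian comparisons for training in high dimension appear in [11, 16], whereas our dimension is fixed and the weights diverge. We know of no extension of the training equivalence in [15] beyond a fixed ball.

For training, [1] studies CE minimization after one graph convolution. Soudry et al. [13] and Ji and Telgarsky [8] describe the logarithmic growth and max-margin direction of the weights on a fixed data set. Our Propositions 3 and 4 are versions of that theory which are uniform over a changing data law. The comparison of weight growth with log-loss is in the spirit of [9].

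For exponential sums, the exponent $2/3$ reflects Cramér's moderate deviation zone [6]. The second mechanism is the freezing transition of Derrida's random energy model [7, 3]. We establish both for the dependent Poly-GNN embeddings and compute their effect on the training path.

## 2 Preliminaries and Model Setup

### 2.1 Graph Model and Embeddings

Nodes have deterministic labels $z_i\in[L]$, with classes $\mathcal C_\ell$. Edges are independent, with $A_{ij}=A_{ji}\sim\mathrm{Bern}(p_{ij})$, $p_{ij}=\nu B_{z_iz_j}/n$ and $A_{ii}=0$. The feature $X_i\in\mathbb R^d$ has mean equal to row $z_i$ of $M\in\mathbb R^{L\times d}$. The embedding $\overline\phi_i$ is row $i$ of $(A/\nu)^kX$.

Let $\pi$ be the class proportions, $J=B\operatorname{diag}(\pi)$ and $y_u=(J^{k-1}M)^Te_u$. Define
$$\mu_\ell=\sum_uJ_{\ell u}y_u,\qquad \Sigma_\ell=\sum_uJ_{\ell u}y_uy_u^T,\qquad \kappa_\ell(v)=\sum_uJ_{\ell u}(v^Ty_u)^3.$$
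The mixture of [15] is the law $\bar\rho$ on $[L]\times\mathbb R^d$ with weights $\pi_\ell$ and components $N(\mu_\ell,\Sigma_\ell/\nu)$. For a training set $\mathcal O$ of $m$ nodes, let $\hat\rho$ be the empirical law of $(z_i,\overline\phi_i)_{i\in\mathcal O}$. The setting of [15] is $m=n$.

### 2.2 Training and Margins

Write $\theta=(W,b)\in\mathbb R^{L\times(d+1)}$, with the Frobenius inner product, and let $w_\ell$ be row $\ell$ of $W$. The letter $a=(\ell,u)$ denotes an ordered pair of distinct classes. Set
$$\psi_a(x)=(e_\ell-e_u)(x^T,1),\qquad \psi_a=\psi_a(\mu_\ell),\qquad v_a(\theta)=w_u-w_\ell .$$
The loss of a law $\rho$ is $\mathfrak L(\theta)=\int\mathrm{CE}_\ell(x;\theta)\,d\rho(\ell,x)$, where
$$\mathrm{CE}_\ell(x;\theta)=\log\Big(1+\sum_{u\ne\ell}e^{-\langle\psi_{(\ell,u)}(x),\theta\rangle}\Big).$$
Its *flow* solves $\dot\theta=-\nabla\mathfrak L(\theta)$ with $\theta(0)=0$. We denote the flows of $\hat\rho$ and $\bar\rho$ by $\hat\theta(t)$ and $\bar\theta(t)$.

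If the means are distinct, the nearest-mean rule separates them, so we can define
$$\theta_*=\arg\min\{\|\theta\|:\langle\psi_a,\theta\rangle\ge1\text{ for all }a\},\qquad \mathcal A=\{a:\langle\psi_a,\theta_*\rangle=1\}.$$
The optimality conditions give $\theta_*=\sum_{a\in\mathcal A}\alpha_a\psi_a$ with $\alpha_a\ge0$.

### 2.3 Assumptions

**Assumption 1 (Graph).** The quantities $k\ge2$, $L\ge2$, $d$, $M$, the symmetric matrix $B\in(0,1]^{L\times L}$ and the proportions $\pi_\ell>0$ are fixed. Also $\nu\to\infty$ and $\nu\log^2n=o(n)$.

**Assumption 2 (Classes).** The set $\mathcal O$ is deterministic, $m\to\infty$, $|\mathcal C_\ell|=\pi_\ell n+O(1)$ and $|\mathcal O\cap\mathcal C_\ell|=\pi_\ell m+O(1)$.

**Assumption 3 (Features).** The vectors $X_i-\mathbb EX_i$ are independent, independent of $A$, and uniformly sub-Gaussian.

**Assumption 4 (Nondegenerate Margins).** The means $\mu_\ell$ are distinct, the matrices $(\psi_a)_{a\in\mathcal A}$ are linearly independent, and $\alpha_a>0$ for all $a\in\mathcal A$.

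Linear independence is automatic for affinely independent means. We exclude $k=1$ because feature noise then contributes to the leading-order covariance. Unless stated otherwise, constants $c,C>0$ may depend on all fixed parameters.

## 3 The Training Horizon

### 3.1 Main Theorems

For $a=(\ell,u)\in\mathcal A$, define
$$\sigma_a=\|\Sigma_\ell^{1/2}v_a(\theta_*)\|,\qquad \sigma_*=\max_{a\in\mathcal A}\sigma_a,\qquad R_*=\frac{\sqrt{2\nu\log m}}{\sigma_*},\qquad K_a(\theta)=\kappa_\ell(v_a(\theta)).$$
Each $\sigma_a$ is positive. Otherwise $v_a(\theta_*)$ would be orthogonal to $y_1,\dots,y_L$, hence to every mean, and could not separate $\mu_\ell$ from $\mu_u$.

Let $P_*$ be the orthogonal projection onto $\{\psi_a:a\in\mathcal A\}^\perp$. Let $\Delta_*$ be the unique matrix with
$$\langle\psi_a,\Delta_*\rangle=\tfrac16K_a(\theta_*)\quad(a\in\mathcal A),\qquad P_*\Delta_*=-\tfrac1{18}P_*\sum_{a\in\mathcal A}\alpha_a\nabla K_a(\theta_*).\tag{1}$$

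**Theorem 1 (Cubic Drift).** *Under Assumptions 1–4, suppose that $\log T=O(\nu^{2/3})$ and $\log T\le(1-\epsilon)R_*$ for a fixed $\epsilon\in(0,1)$. Then, in probability,*
$$\sup_{0\le t\le T}\Big\|\hat\theta(t)-\bar\theta(t)-\frac{\log^3(1+t)}{\nu^2}\,\Delta_*\Big\|\to0 .$$

**Theorem 2 (Freezing).** *Under Assumptions 1–4, suppose that $\log m=O(\nu^{1/3})$. Fix $s>0$ and let $\log t=s\sqrt{2\nu\log m}$. Then $\|\hat\theta(t)-\bar\theta(t)\|=O_P(\log m)$ and, for every $a\in\mathcal A$, in probability,*
$$\frac{\langle\psi_a,\hat\theta(t)-\bar\theta(t)\rangle}{\log m}\to-(s\sigma_a-1)_+^2 .$$

**Corollary 1 (Sharp Horizon).** *Under Assumptions 1–4, let $D(T)=\sup_{t\le T}\|\hat\theta(t)-\bar\theta(t)\|$.*

*(a) If $\log T=o(\nu^{2/3})$ and $\limsup(\log T)/R_*<1$, then $D(T)\to0$ in probability.*

*(b) Suppose $\Delta_*\ne0$. If $(\log T)/\nu^{2/3}\to\infty$ or $\liminf(\log T)/R_*>1$, then $D(T)\to\infty$ in probability.*

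For example, take two equal classes with opposite nonzero feature means, $B_{11}=B_{22}=p$ and $B_{12}=q\ne p$. Then $\theta_*=(\psi_{(1,2)}+\psi_{(2,1)})/(4\|\mu_1\|^2)$, so Assumption 4 holds. Direct substitution gives
$$K_a(\theta_*)=-\frac4{(p-q)^2},\qquad R_*=|p-q|\sqrt{\frac{\nu\log m}{p+q}} .$$
Thus $\Delta_*\ne0$, and the horizon is the same at every fixed depth $k\ge2$.

### 3.2 Proof Outline and Key Steps

Appendix A deduces the theorems from four propositions. Propositions 1 and 2 use Assumptions 1–3 and are proved in Appendix B. Propositions 3 and 4 are deterministic and are proved in Appendix C.

**Step 1: Reduction to one hop.** Put
$$S_i=\nu^{-1}\sum_jA_{ij}y_{z_j},\qquad \eta=\nu^{-1}\sqrt{\log\nu}+n^{-1/2}.$$

**Proposition 1.** *There are random vectors $r_i$ such that $\overline\phi_i=S_i+r_i$ whenever no node within distance $k$ of $i$ has degree above $2\nu$. There is also an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that, for all $i$ and $x\ge0$,*
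$$\mathbb P\big(\|r_i\|>x\eta,\ \mathcal E\mid A_{i\cdot}\big)\le Ce^{-cx^2}.$$

Since this bound is conditional on row $i$, it survives exponential tilting of $S_i$.

**Step 2: Exponential moments.** Call a law $\rho$ *$(\delta,\zeta)$-concentrated* if it is a sum of nonnegative measures $\rho^\circ+\rho^\bullet$ such that:

- $\rho^\circ$ is supported on $\{(\ell,x):\|x-\mu_\ell\|\le\delta\}$ and gives class $\ell$ mass at least $\pi_\ell/2$;
- $\int(1+\|x\|)\,d\rho^\bullet\le\zeta$.

The word *concentrated* alone refers to $\delta=\nu^{-1/10}$ and $\zeta=e^{-\nu^{3/4}}$. Define
$$Z_\ell(v)=\int e^{v^T(x-\mu_\ell)}\rho^\circ(\ell,dx),\qquad f_a(\theta)=-\langle\psi_a,\theta\rangle+\log Z_\ell(v_a(\theta)).$$
For all $\theta$,
$$f_a(\theta)=-\langle\psi_a,\theta\rangle+O(1+\delta\|\theta\|),\qquad\nabla f_a(\theta)=-\psi_a+O(\delta).\tag{2}$$

Call node $i$ *regular* if the degree condition of Proposition 1 holds and $\|\overline\phi_i-\mu_{z_i}\|\le\nu^{-1/10}$. Let $\hat\rho^\circ$ be the part of $\hat\rho$ carried by regular nodes, with associated functions $\hat Z_\ell$ and $\hat f_a$. Define the entire function
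$$E_\ell(v)=\pi_\ell^{-1}\hat Z_\ell(v)\exp\Big(-\frac{v^T\Sigma_\ell v}{2\nu}-\frac{\kappa_\ell(v)}{6\nu^2}\Big)-1,\qquad v\in\mathbb C^d .$$

**Proposition 2.** *With probability tending to one, $\hat\rho$ is concentrated. Suppose $\sqrt\nu\le R=O(\min\{\nu^{2/3},\sqrt{\nu\log m}\})$, and fix $C_0$ and $\epsilon\in(0,1)$. Then $\mathbb E[|E_\ell(v)|1_{\mathcal E}]=o(\sqrt\nu/R)$, uniformly over*
$$\|v\|\le C_0R,\qquad\|\operatorname{Im}v\|\le C_0\sqrt\nu,\qquad\|\Sigma_\ell^{1/2}\operatorname{Re}v\|\le(1-\epsilon)\sqrt{2\nu\log m}.$$

**Step 3: Flows of concentrated laws.**

**Proposition 3.** *Suppose the means are distinct. There are $\delta_0,\zeta_0,C>0$ with $C\delta_0\le1/2$, depending only on $\pi$ and on upper bounds for $\|\theta_*\|$ and $\max_\ell\|\mu_\ell\|$, with the following property. If $\rho$ is $(\delta,\zeta)$-concentrated with $\delta\le\delta_0$ and $\zeta\le\zeta_0$, then for $t\le\zeta^{-1/4}$ (all $t$ if $\zeta=0$),*
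$$\|\dot\theta(t)\|\le\frac C{1+t},\qquad\|\theta(t)\|\le(1+C\delta+C\zeta^{1/4})\|\theta_*\|\log(1+t)+C,$$
$$\langle\psi_a(x),\theta(t)\rangle\ge(1-C\delta)\log(1+t)-C\quad\text{for all }a=(\ell,u)\text{ and }\|x-\mu_\ell\|\le\delta .$$

**Proposition 4.** *Under Assumption 4, let $\nu,t_0\to\infty$ and $\log T=O(\nu^{2/3})$. Uniformly over concentrated laws and $t\in[t_0,T]$,*
$$\theta(t)=(\theta_*+o(1))\log t,\qquad \dot\theta(t)=-\sum_{a\in\mathcal A}e^{f_a(\theta(t))}\nabla f_a(\theta(t))+O(t^{-1-c}),\tag{3}$$
$$t\,e^{f_a(\theta(t))}=\alpha_a+o(1)\qquad(a\in\mathcal A).\tag{4}$$

The limit in (4) is the same for every concentrated law. Training must therefore compensate for any change in the exponential moments by moving the margins.

## 4 Implications for Classification

### 4.1 The Range of the Gaussian Description

**Proposition 5.** *Suppose Assumptions 1–4 hold.*

*(a) Let $\theta^{\rm pt}$ be the flow of the point masses at $(\ell,\mu_\ell)$ with weights $\pi_\ell$. If $\sqrt\nu\le\log t=O(\nu^{2/3})$, then $\|\bar\theta(t)-\theta^{\rm pt}(t)\|\ge c\log^2t/\nu$ for large $n$.*

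*(b) Suppose $d=1$, $(\log m)/\nu^{1/3}\to\infty$, and $K_a(\theta_*)\ne0$ for some $a\in\mathcal A$. Let $\theta'$ be the flow of any Gaussian mixture with weights $\pi$, means $\mu_\ell+O(\nu^{-1/2})$ and variances $O(1/\nu)$. Then, for every fixed $s>0$ and with $c$ independent of $s$,*
$$\sup_{t\le\exp(s\nu^{2/3})}\|\hat\theta(t)-\theta'(t)\|\ge cs^3-o_P(1).$$

By (a) and Corollary 1, there is a window starting at $\log t\asymp\sqrt\nu$ in which the mixture predicts training and the means alone do not. By (b), in the scalar case, retuning the mixture at these scales cannot improve the exponent $2/3$.

### 4.2 The Cost of Training on the Mixture

The Bayes rule of the mixture is quadratic discriminant analysis (QDA), which [15] uses as a benchmark for the linear classifier. On the actual embeddings, their ranking can be reversed.

**Theorem 3.** *There are absolute constants $c_0,t_1$ with the following property. For every $k\ge2$ and $\epsilon\in(0,1/2)$, there is a two-class model with $d=1$ and $\nu=c_0\log n$ such that, under Assumptions 2 and 3, with probability tending to one:*

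*(a) For every $t\ge t_1$, $\hat\theta(t)$ classifies all $n$ nodes correctly, labelled or not.*

*(b) The limit $\bar\theta(\infty)$, which minimizes the mixture's CE loss, misclassifies at least $n^{1-\epsilon}$ nodes. So does the mixture's QDA rule.*

## 5 Conclusion

For nondegenerate models with $\Delta_*\ne0$, the Gaussian mixture describes gradient flow until the weight norm reaches order $\min\{\nu^{2/3},\sqrt{\nu\log m}\}$, and no further. We have not determined the horizon when $\Delta_*=0$ and labels are plentiful, or when class means coincide. Discrete step sizes and the fine behavior at $\log t\sim R_*$ also remain open.

## A Detailed Proofs of Main Theorems

In A.1–A.3, put $\delta=\nu^{-1/10}$, $t_0=\min(m,\nu)^{1/20}$ and $\Delta=\hat\theta-\bar\theta$. We work on the event that $\mathcal E$ holds and $\hat\rho$ is concentrated. We first record three facts.

**Margin identity.** Consider two concentrated laws, with flows $\theta,\theta'$ and functions $f_a,f_a'$. For $a\in\mathcal A$, (4) gives $f_a'(\theta'(t))=f_a(\theta(t))+o(1)$. By (2), uniformly on $[t_0,T]$,
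$$\langle\psi_a,\theta'-\theta\rangle=f_a'(\theta)-f_a(\theta)+O(\delta\|\theta'-\theta\|)+o(1).\tag{5}$$

**Gaussian moments.** Restricting each component to its $\delta$-ball shows that $\bar\rho$ is concentrated. Tilting a component by $e^{v^Tx}$ with $\|v\|=O(\nu^{2/3})$ moves its mean by $O(\nu^{-1/3})=o(\delta)$. The restriction therefore changes the log-moment generating function and its gradient by $O(e^{-c\nu^{4/5}})$. So, for $\|\theta\|=O(\nu^{2/3})$, the functions $\bar f_a$ of $\bar\rho$ satisfy
$$\bar f_a=q_a+O(1/\nu),\qquad\nabla\bar f_a=\nabla q_a+O(1/\nu),\tag{6}$$
where
$$q_a(\theta)=\log\pi_\ell-\langle\psi_a,\theta\rangle+\frac{v_a(\theta)^T\Sigma_\ell v_a(\theta)}{2\nu}.$$

**Initial phase.** At any $\theta$, the gradients of both losses are within $C(\delta(1+\|\theta\|)+1/m)$ of the gradient of the point-mass loss. By convexity of the empirical loss, $\|\Delta(t)\|$ is at most the integral along $\bar\theta$ of the norm of the difference of the two gradients. Proposition 3 then gives
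$$\sup_{t\le t_0}\|\Delta(t)\|\le Ct_0(\delta\log t_0+1/m)=o(1).\tag{7}$$

### A.1 Proof of Theorem 1

Let $R=\log T$. Since $\sqrt\nu=o(R_*)$, we may enlarge $T$ so that $R\ge\sqrt\nu$. Let $T'$ be the smaller of $T$ and the first time at which $\|\Delta\|=\|\Delta_*\|R^3/\nu^2+1$. Thus $\Delta=O(1)$ on $[0,T']$.

*Estimates along the path.* Split $[t_0,T]$ into at most $2R/\sqrt\nu$ blocks, on each of which $\log t$ varies by at most $\sqrt\nu$. Let $v_{a,j}$ be the value of $v_a(\bar\theta)$ at the start of block $j$. These points are deterministic.

By Proposition 3, for $t\le T'$ in block $j$, both $v_a(\bar\theta(t))$ and $v_a(\hat\theta(t))$ lie in the ball of radius $C_1\sqrt\nu$ about $v_{a,j}$. Let $U_j$ be the supremum of $|E_\ell|+\sqrt\nu\|\nabla E_\ell\|$ over this ball, maximized over $a=(\ell,u)\in\mathcal A$.

By the mean value property and Cauchy's estimate, each such supremum is at most a constant times the average of $|E_\ell|$ over the complex ball of twice the radius. On that ball, (3) gives
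$$\|\Sigma_\ell^{1/2}\operatorname{Re}v\|\le(\sigma_a+o(1))R+O(\sqrt\nu)\le(1-\epsilon/2)\sqrt{2\nu\log m}.$$
Proposition 2 now yields $\mathbb E[U_j1_{\mathcal E}]=o(\sqrt\nu/R)$ uniformly in $j$. Hence $\sum_jU_j=o_P(1)$. At both $\bar\theta(t)$ and $\hat\theta(t)$, for $t\le T'$ in block $j$, we obtain
$$\hat f_a=q_a+\frac{K_a}{6\nu^2}+O(U_j),\qquad\nabla\hat f_a=\nabla q_a+\frac{\nabla K_a}{6\nu^2}+O\Big(\frac{U_j}{\sqrt\nu}\Big).\tag{8}$$

*Margin directions.* The function $K_a$ is a cubic form, and $R^3/\nu^2=O(1)$. Combining (3), (5), (6) and (8), uniformly on $[t_0,T']$,
$$\langle\psi_a,\Delta(t)\rangle=\frac{\log^3t}{6\nu^2}K_a(\theta_*)+o_P(1).\tag{9}$$

*Orthogonal directions.* Let $P(t)$ be the orthogonal projection onto $\{\nabla q_a(\bar\theta(t)):a\in\mathcal A\}^\perp$. These gradients equal $-\psi_a+O(R/\nu)$, so they are uniformly linearly independent. The Hessian of $q_a$ is $O(1/\nu)$. Therefore
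$$P(t)=P_*+o(1),\qquad \|\dot P(t)\|\le\frac C{\nu t},\qquad P(t)\nabla q_a(\hat\theta(t))=O(1/\nu).$$
Apply (3) and (4) to both flows and substitute (6) and (8). On block $j$ this gives
$$\frac d{dt}(P\Delta)=-\frac{\log^2t}{6\nu^2t}\Big(P_*\sum_{a\in\mathcal A}\alpha_a\nabla K_a(\theta_*)+o(1)\Big)+O\Big(\frac1{\nu t}+\frac{U_j}{\sqrt\nu\,t}+t^{-1-c}\Big).$$
The last term integrates to $O(R/\nu+\sum_jU_j+t_0^{-c})=o_P(1)$. Together with (7), we get
$$P_*\Delta(t)=-\frac{\log^3t}{18\nu^2}P_*\sum_{a\in\mathcal A}\alpha_a\nabla K_a(\theta_*)+o_P(1).\tag{10}$$

Equations (1), (7), (9) and (10) prove the expansion on $[0,T']$. In particular, $\|\Delta(T')\|\le\|\Delta_*\|R^3/\nu^2+o_P(1)$, so $T'=T$ with probability tending to one. ∎

### A.2 Proof of Theorem 2

Let $R=\sqrt{2\nu\log m}=O(\nu^{2/3})$. For $h\in\mathbb R^d$, put $\Phi_n(h)=\log\hat Z_\ell(Rh)/\log m$ and $x=\|\Sigma_\ell^{1/2}h\|$. We claim that, in probability,
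$$\Phi_n(h)\to x^2-(x-1)_+^2.\tag{11}$$

For $x<1$, this follows from Proposition 2. Suppose $x\ge1$. The function $\Phi_n$ is convex along the ray through $h$. Taking secants through two points of this ray whose $x$-values increase to $1$ gives $\Phi_n(h)\ge2x-1-o_P(1)$.

For the upper bound, let $p>x$. Since $m\hat Z_\ell$ is a sum of exponentials, $m\hat Z_\ell(Rh)\le(m\hat Z_\ell(Rh/p))^p$. Hence $1+\Phi_n(h)\le p+x^2/p+o_P(1)$. Letting $p\downarrow x$ proves (11).

Pointwise convergence in probability of convex functions on $\mathbb R^d$ to a finite deterministic limit is uniform on compact sets [12]. Thus (3), (6) and (11) give
$$\hat f_a(\bar\theta(t))-\bar f_a(\bar\theta(t))=-\big((s\sigma_a-1)_+^2+o_P(1)\big)\log m.\tag{12}$$

A convex function bounded on a ball is Lipschitz on the ball of half the radius. So $\|\nabla\log\hat Z_\ell\|=O_P(\log m/R)$ uniformly on $\|v\|\le CR$. The same bound holds for the mixture, because $R/\nu=2\log m/R$.

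Since $P_*\psi_a=0$, integrating (3) and using (4) and (7) gives $\|P_*\Delta(t)\|=O_P(\log m)$. By (5) and (12),
$$\|\Delta(t)\|\le O_P(\log m)+C\delta\|\Delta(t)\|.$$
Hence $\|\Delta(t)\|=O_P(\log m)$. Substituting this bound and (12) into (5) completes the proof. ∎

### A.3 Proofs of Corollary 1 and Proposition 5

Corollary 1(a) follows from Theorem 1. For (b), pass to a subsequence on which $(\log m)/\nu^{1/3}$ is bounded or tends to infinity. In the first case, either hypothesis gives $\log T\ge(1+\epsilon)R_*$ eventually, for some $\epsilon>0$. Theorem 2 with $s=(1+\epsilon)/\sigma_*$ then applies. In the second case, either hypothesis gives $(\log T)/\nu^{2/3}\to\infty$. Theorem 1 then yields $D(T)\ge s^3\|\Delta_*\|-o_P(1)$ for every fixed $s$.

For Proposition 5(a), apply (5) with $\theta=\theta^{\rm pt}$ and $\theta'=\bar\theta$. By (3) and (6), $f_a'(\theta)-f_a(\theta)=(\sigma_a^2+o(1))\log^2t/(2\nu)$, and the claim follows.

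For Proposition 5(b), apply (5) with $\theta=\hat\theta$. The argument for (6) also applies to the retuned mixture. Together with (8), it gives, uniformly for $t_0\le t\le\exp(s\nu^{2/3})$,
$$\Big|\frac{\kappa_\ell(v)}{6\nu^2}-Q_n(v)\Big|\le C\|\hat\theta(t)-\theta'(t)\|+o_P(1),\qquad v=v_a(\hat\theta(t)),$$
where $Q_n$ is a polynomial of degree at most two. The scalar $v$ sweeps an interval $I$ of length at least $(|v_a(\theta_*)|-o(1))s\nu^{2/3}$. By Chebyshev's extremal theorem, every monic cubic has supremum norm at least $|I|^3/32$ on $I$. This proves (b). ∎

### A.4 Proof of Theorem 3

For $\beta\in(0,1/8]$, take
$$\pi=(\tfrac12,\tfrac12),\qquad B=\begin{pmatrix}\beta&\beta\\ \beta&1-\beta\end{pmatrix},\qquad M=J^{-(k-1)}\mathbf 1 .$$
Then $y_1=y_2=1$, so $S_i=D_i/\nu$, where $D_i$ is the degree of $i$. Also $\mu_1=\Sigma_1=\beta$ and $\mu_2=\Sigma_2=1/2$.

*Part (a).* The constants of Proposition 3 can be chosen independently of $\beta$ and $k$, with $\delta_0\le1$. By Bernstein's inequality, there is an absolute $c_0$ such that, for $\nu=c_0\log n$, all nodes satisfy $|D_i/\nu-\mu_{z_i}|\le\delta_0/2$ with probability tending to one. In particular, all degrees are at most $2\nu$.

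Proposition 1 and a union bound give $\max_i|r_i|\le\nu^{-1/4}$ with probability tending to one. So every embedding is within $\delta_0$ of its class mean, and $\hat\rho$ is $(\delta_0,0)$-concentrated. By Proposition 3, every node has margin at least $\frac12\log(1+t)-C$ at all times. This proves (a).

*Part (b).* Both mixture components have full support. The mixture loss is therefore coercive in the difference of the two rows of $\theta$, on which alone it depends. It is convex and attains its minimum, so its gradient flow converges to a minimizer. Put
$$x_G=\sqrt{\mu_1\mu_2}=\sqrt{\beta/2},\qquad I_G=\frac{(x_G-\mu_1)^2}{2\mu_1}=\frac{(\mu_2-x_G)^2}{2\mu_2}.$$

Consider the score difference $\omega\nu(x-x_G)$ in favor of class 2, where $\omega$ is a large constant. For class $\ell$, use the inequality $\log(1+e^y)\le e^{\gamma y}/\gamma$ with $\gamma=|x_G-\mu_\ell|/(\omega\mu_\ell)\le1$. The Gaussian moment formula shows that this classifier has loss at most $Ce^{-I_G\nu}$.

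The error probability is at most the loss divided by $\log2$. Hence $\bar\theta(\infty)$ has error at most $Ce^{-I_G\nu}$ under the mixture, and so does the Bayes rule.

For both rules, the region assigned to class 1 is an interval. For QDA this uses $\Sigma_1<\Sigma_2$. The interval contains a point below $x_G$, since the error is small. If it also contained a point of $[\sqrt\beta,\infty)$, it would contain $[x_G,\sqrt\beta]$. Since $x_G<\sqrt\beta<\mu_2$, the class-2 mass of this set is exponentially larger than $e^{-I_G\nu}$, a contradiction.

Both rules therefore misclassify every $i\in\mathcal C_1$ with $D_i\ge2\sqrt\beta\,\nu$, on the event from part (a). For $i\in\mathcal C_1$ we have $D_i\sim\mathrm{Bin}(n-1,\beta\nu/n)$. Stirling's formula gives
$$\mathbb P(D_i\ge2\sqrt\beta\,\nu)\ge n^{-c_0g(\beta)-o(1)},\qquad g(\beta)=2\sqrt\beta\log(2/\sqrt\beta)-2\sqrt\beta+\beta .$$
Choose $\beta$ so small that $c_0g(\beta)<\epsilon/2$. The number of such nodes then has mean at least $n^{1-\epsilon/2}$ for large $n$.

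The indicators for $i$ and $j$ are independent given $A_{ij}$, so their covariance is at most $\nu/n$. The count thus has variance $O(n\nu)$, and Chebyshev's inequality finishes the proof. ∎

## B Supporting Results for the Embeddings

### B.1 Proof of Proposition 1

Working coordinatewise, assume $d=1$. Let $D_j$ be the degree of $j$, and cap large degrees by setting
$$c_j=\frac{2\nu}{\max(D_j,2\nu)},\qquad H_{jl}=\frac{c_jA_{jl}c_l}{\nu},\qquad r_i=(H^kX)_i-c_iS_i .$$
The first assertion is immediate. The matrix $H$ is symmetric and nonnegative, with entries at most $1/\nu$ and row sums at most $2$. So $\|H\|_{\rm op}\le2$ and $\|He_i\|^2\le2/\nu$. The vectors $F^{(h)}=H^h\mathbb EX$, $0\le h\le k$, have bounded entries.

**Step 1: Conditional mean.** Let primes denote quantities computed after deleting all edges at $i$. For $j\ne i$, we have $|c_j'/c_j-1|\le1/(2\nu)$, and hence $\sum_l|H_{jl}-H_{jl}'|\le C/\nu$. Since $H_{ji}'=0$, induction on $h$ gives
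$$\max_{j\ne i}|F_j^{(h)}-F_j'^{(h)}|\le C/\nu .$$
The primed quantities are independent of $A_{i\cdot}$, and $\mathbb P(c_j<1)\le e^{-\nu/3}$. Thus
$$\mathbb E[c_jF_j^{(h)}\mid A_{i\cdot}]=\mathbb EF_j^{(h)}+O(1/\nu).$$

Suppose that $\mathbb EF_j^{(h)}=(J^hM)_{z_j}+O(1/\nu)$ for all $j$, as holds for $h=0$. Since $c_iD_i\le2\nu$,
$$\mathbb E[F_i^{(h+1)}\mid A_{i\cdot}]=\frac{c_i}\nu\sum_jA_{ij}(J^hM)_{z_j}+O(1/\nu).$$
Taking expectations, with $\mathbb E[(1-c_i)D_i]=O(1)$ and Assumption 2, proves the supposition for $h+1$. At $h=k-1$, we obtain
$$\mathbb E[F_i^{(k)}\mid A_{i\cdot}]=c_iS_i+O(1/\nu).$$

**Step 2: Graph fluctuations.** We use the exponential Efron–Stein inequality [4, Corollary 3]. Let $F$ be a function of independent variables, and let $F_e$ be its value after resampling variable $e$. If $\sum_e\mathbb E'(F-F_e)^2\le V$ almost surely, where $\mathbb E'$ averages over the resampling, then $\mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/(4V)}$.

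Now let primes denote the effect of flipping one pair $\{j,l\}$ not containing $i$. Then $|c_j'/c_j-1|\le c_j/\nu$, and likewise for $l$. The entries $(j,l)$ and $(l,j)$ of $H$ change by at most $Cc_jc_l/\nu$. The remaining entries in row or column $u\in\{j,l\}$ change by a relative amount at most $c_u/\nu$. All others are unchanged. For any nonnegative vector $\xi$ and any vector $\chi$, it follows that
$$|\xi^T(H'-H)\chi|\le\frac C\nu\|\chi\|_\infty\sum_{u\in\{j,l\}}c_u\big(\xi_u+(H\xi)_u\big).$$

Apply this to each term of $H'^k-H^k=\sum_{h<k}H^h(H'-H)H'^{\,k-1-h}$, with $\xi=H^he_i$. Since $e_i$ vanishes at $j$ and $l$,
$$|F_i'^{(k)}-F_i^{(k)}|\le\frac C\nu(c_jQ_j+c_lQ_l),\qquad Q=\sum_{h=1}^kH^he_i,\qquad\|Q\|^2\le\frac C\nu .$$
Resampling flips the pair with probability at most $A_{jl}+p_{jl}$. The Efron–Stein sum is therefore at most
$$\frac C{\nu^2}\sum_j(D_j+\nu)c_j^2Q_j^2\le\frac C\nu\|Q\|^2\le\frac C{\nu^2}.$$
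So, given $A_{i\cdot}$, the variable $F_i^{(k)}$ has sub-Gaussian fluctuations at scale $1/\nu$.

**Step 3: Feature noise.** Let $\mathcal E$ be the event that any two distinct nodes have at most $C(\log\nu+\nu^2/n)$ common neighbors. Each such count is a sum of independent Bernoulli variables with total mean at most $\nu^2/n$. If $\nu\le n^{1/4}$, it is at least $5$ with probability at most $n^{-5/2}$. Otherwise $\log n\le4\log\nu$, and Chernoff's bound gives failure probability at most $n^{-3}$ for large $C$. Hence $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, the off-diagonal entries of $H^2$ are at most $C\eta^2$. Its diagonal entries are at most $2/\nu$, and its row sums are at most $4$. Since $k\ge2$,
$$\|H^ke_i\|^2\le C\|H^2e_i\|^2\le C\eta^2 .$$
Thus, given $A$ and on $\mathcal E$, the variable $(H^k(X-\mathbb EX))_i$ is sub-Gaussian at scale $\eta$. The three steps together prove the proposition. ∎

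### B.2 Proof of Proposition 2

**Irregular nodes.** By a union bound over paths from $i$, the degree condition fails with probability at most $C\nu^ke^{-c\nu}$. Bernstein's inequality for $S_i$ and Proposition 1 then give
$$\mathbb P(i\text{ irregular},\ \mathcal E)\le e^{-c\nu^{4/5}}.\tag{13}$$

Two length-$k$ walks from $i$ form one of finitely many connected rooted shapes with at most $2k$ edges. Each shape has at most $\nu^{2k}$ copies in expectation, so $\mathbb E\|\overline\phi_i\|^2\le C$. The Cauchy–Schwarz and Markov inequalities, with (13), now show that $\hat\rho$ is concentrated with probability tending to one.

**One-hop moments.** The conditions on $R$ and Assumption 1 imply
$$\frac{R^2\eta}{\sqrt\nu}\le C\Big(\nu^{-1/6}\sqrt{\log\nu}+\sqrt{\nu/n}\,\log m\Big)\to0.\tag{14}$$
In particular, $R\eta\to0$. For small $p$ and complex $|x|\le1$,
$$\log(1+p(e^x-1))=p\big(x+\tfrac12x^2+\tfrac16x^3\big)+O(p|x|^4+p^2|x|^2).$$
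Sum this over the possible edges at $i\in\mathcal C_\ell$. For $\|v\|=O(R)$, we get $\mathbb Ee^{v^T(S_i-\mu_\ell)}=e^{\Lambda(v)}$ with
$$\Lambda(v)=\frac{v^T\Sigma_\ell v}{2\nu}+\frac{\kappa_\ell(v)}{6\nu^2}+O\Big(\frac{R^4}{\nu^3}+\frac{R^2}n\Big).\tag{15}$$
The cubic term is $O(1)$, and the error term is $O(R\eta)$.

Put $Y_i=e^{v^T(S_i-\mu_\ell)-\Lambda(v)}$, so that $\mathbb EY_i=1$. For $v$ in the stated range and $1\le p\le2$, (15) gives
$$\mathbb E|Y_i|^p\le C\exp\Big(\frac{p(p-1)}{2\nu}\|\Sigma_\ell^{1/2}\operatorname{Re}v\|^2\Big)\le Cm^{p(p-1)(1-\epsilon)^2}.\tag{16}$$

**Sampling error.** Let $Y_i^\flat=Y_i1\{|Y_i|\le m\}$. Taking $p=1+\epsilon$ in (16),
$$\mathbb E|Y_i-Y_i^\flat|+m^{-1}\mathbb E|Y_i^\flat|^2\le m^{-\epsilon}\,\mathbb E|Y_i|^{1+\epsilon}\le Cm^{-\epsilon^2}.$$
For $i\ne j$, the variables $Y_i^\flat$ and $Y_j^\flat$ are independent given $A_{ij}$. Flipping $A_{ij}$ changes $|Y_i|$ by a bounded factor, so $\mathbb E[|Y_i|\mid A_{ij}]\le C$ by (16). Hence $|\operatorname{Cov}(Y_i^\flat,Y_j^\flat)|\le C\nu/n$. It follows that
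$$\mathbb E\Big|\frac1{\pi_\ell m}\sum_{i\in\mathcal O\cap\mathcal C_\ell}Y_i-1\Big|\le C\big(m^{-\epsilon^2/2}+\sqrt{\nu/n}\big).\tag{17}$$

**Remainders.** By Proposition 1,
$$e^{-\Lambda(v)}\hat Z_\ell(v)=\frac1m\sum_{i\in\mathcal O\cap\mathcal C_\ell}Y_i\,e^{v^Tr_i}1\{i\text{ regular}\}.$$
Since $Y_i$ depends only on $A_{i\cdot}$, the conditional tail bound gives
$$\mathbb E\big[|Y_i|(e^{\|v\|\|r_i\|}-1)1_{\mathcal E}\big]\le CR\eta .$$
By (13), the first bound in (16), and Cauchy–Schwarz,
$$\mathbb E\big[|Y_i|1\{i\text{ irregular}\}1_{\mathcal E}\big]\le e^{C\nu^{1/3}-c\nu^{4/5}}.$$

Combine these bounds with (15), (17) and $\sqrt{\nu/n}\le R\eta$ to obtain
$$\mathbb E[|E_\ell(v)|1_{\mathcal E}]\le C(m^{-\epsilon^2/2}+R\eta).$$
This is $o(\sqrt\nu/R)$, by (14) and $R/\sqrt\nu=O(\sqrt{\log m})$. ∎

## C Results on Gradient Flows

### C.1 Proof of Proposition 3

Define $\tau(t)\ge0$ by $\mathfrak L(\theta(t))=e^{-\tau(t)}\log L$. Stop the flow when $\|\theta\|=\delta_0^{-1/2}(1+\tau)$ or $e^{-\tau}=\zeta^{1/2}$. The constants $C$ below do not depend on $\delta_0$. We choose $\delta_0$ small, and then $\zeta_0$ small.

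Before stopping, $\rho^\bullet$ contributes at most $C(1+\|\theta\|)\zeta\le\zeta^{1/4}\mathfrak L$ to the loss and to the norm of its gradient. Each class has a point in its $\delta$-ball at which $\mathrm{CE}_\ell\le2\mathfrak L/\pi_\ell$. Therefore, throughout that ball,
$$\mathrm{CE}_\ell(x;\theta)\le\sum_{u\ne\ell}e^{-\langle\psi_{(\ell,u)}(x),\theta\rangle}\le Ce^{-\tau+C\delta\|\theta\|}\le Ce^{-\tau/2}.\tag{18}$$

Let $\hat p_u$ denote the softmax probabilities. Then
$$-\nabla\mathrm{CE}_\ell=\sum_{u\ne\ell}\hat p_u\psi_{(\ell,u)}(x),\qquad\frac{\mathrm{CE}_\ell}{1+\mathrm{CE}_\ell}\le\sum_{u\ne\ell}\hat p_u\le\mathrm{CE}_\ell .$$
On the ball, $\langle\psi_a(x),\theta_*\rangle\ge1-C\delta$. Pairing the gradient with $\theta_*$ gives the lower bound in
$$\frac{1-C\delta-C\zeta^{1/4}}{\|\theta_*\|(1+Ce^{-\tau/2})}\le\frac{\|\nabla\mathfrak L\|}{\mathfrak L}\le C.\tag{19}$$
The upper bound follows from the triangle inequality.

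Since $\dot\tau=\|\dot\theta\|\,\|\nabla\mathfrak L\|/\mathfrak L$, integration yields
$$\|\theta\|\le(1+C\delta+C\zeta^{1/4})\|\theta_*\|(\tau+C).$$
For small $\delta_0$, this rules out the first stopping condition.

By (19), $\frac d{dt}\mathfrak L^{-1}=\|\nabla\mathfrak L\|^2/\mathfrak L^2$ lies between two positive constants. So $\tau=\log(1+t)+O(1)$, which rules out the second stopping condition for $t\le\zeta^{-1/4}$. The three claims now follow from (19), the bound on $\|\theta\|$, and (18). ∎

### C.2 Proof of Proposition 4

We work on $[t_0^{1/2},T]$. By Proposition 3, every limit point of $\theta(t)/\log t$, along any sequence of concentrated laws and times in this range, satisfies all the margin constraints and has norm at most $\|\theta_*\|$. It must therefore equal $\theta_*$. This proves the first part of (3), uniformly.

On the $\delta$-balls, it follows that
$$e^{-\langle\psi_a(x),\theta(t)\rangle}=t^{-\langle\psi_a,\theta_*\rangle+o(1)}.$$
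Replacing $\hat p_u$ by this exponential changes the gradient by at most $t^{-2+o(1)}$. Pairs outside $\mathcal A$ contribute $O(t^{-1-c})$, and $\rho^\bullet$ contributes $O(\zeta)=O(t^{-2})$. This proves the second part of (3).

For (4), use the time variable $s=\log t$, and set $\lambda_a=te^{f_a(\theta(t))}$ for $a\in\mathcal A$. Pairing (3) with $\theta_*$ and using $\|\dot\theta\|\le C/t$ shows that $\lambda$ is bounded.

Let $G_{ab}=\langle\psi_a,\psi_b\rangle$ for $a,b\in\mathcal A$. This matrix is positive definite, and $G\alpha=\mathbf1$. By (2) and (3),
$$\frac d{ds}\log\lambda_a=1-(G\lambda)_a+o(1)=-\big(G(\lambda-\alpha)\big)_a+o(1).$$
This is a perturbed Lotka–Volterra system. Its classical Lyapunov function
$$V=\sum_{a\in\mathcal A}\Big(\lambda_a-\alpha_a-\alpha_a\log\frac{\lambda_a}{\alpha_a}\Big)\ge0$$
satisfies
$$\frac{dV}{ds}=-(\lambda-\alpha)^TG(\lambda-\alpha)+o(1).$$

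Fix $\gamma>0$. For large $n$, we have $dV/ds\le-c_\gamma<0$ whenever $V\ge\gamma$. At $s=\frac12\log t_0$, (2) and (3) give $\log\lambda_a=o(\log t_0)$, and so $V=o(\log t_0)$. Hence $V$ is at most $\gamma$ by the time $s=\log t_0$, and it cannot exceed $\gamma$ afterwards. Since $\gamma$ was arbitrary, $\lambda\to\alpha$ uniformly on $[t_0,T]$. ∎
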